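\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clconv}{cl\,conv}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Convex hulls for SVMs with the 0-1 loss]{Convex hulls for support vector machines with the 0-1 loss: optimal size and sharp gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cepeda, G\'omez and Han described the convex hull of the mixed-integer set associated with one observation in a support vector machine with the 0-1 loss. We treat any number $n$ of observations and any convex quadratic regularizer. We give a conic quadratic description of the hull with $O(n^\kappa)$ cones, where $\kappa$ is at most the rank $d$ of the data and equals one in the previously solved cases. The exponent is optimal in the worst case: in dimension $d$, every formulation by cones of bounded order can require $n^{d-o(1)}$ of them. For data of high rank we study a hierarchy whose first level is the semidefinite relaxation of Cepeda et al. For observations in the unit ball, its $k$-th bound $\nu_k$ and the true optimum $\nu^*$ satisfy $\nu_k\le\nu^*\le\nu_k+\pi^2\nu_k^2/k$, whatever the number of observations and features. This rate is optimal up to an absolute constant.

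\smallskip\noindent
\textbf{Keywords}. Support vector machine, convexification, indicator variables, extension complexity, integrality gap.
\end{abstract}

\maketitle

\section{Introduction}

Given observations $x_1,\dots,x_n\in\R^p\setminus\{0\}$ with labels $y_i\in\{-1,1\}$, put $a_i=y_ix_i$ and $r_i(w)=1-a_i^\top w$. The support vector machine (SVM) with the 0-1 loss \cite{CV,Brooks} is the problem
\begin{equation}\label{eq:svm}
\nu^*=\min_{w\in\R^p}\Phi(w),\qquad \Phi(w):=w^\top Qw+\sum_{i:\,r_i(w)>0}\lambda_i,
\end{equation}
where $Q\succeq0$ and $\lambda\in\R^n_+$. The usual choice is $Q=I$ with equal weights. An outlier contributes at most $\lambda_i$ to the objective, which makes \eqref{eq:svm} attractive for contaminated data, but the problem is NP-hard. It amounts to minimizing $t+\lambda^\top z$ over
\begin{multline*}
W_Q=\big\{(w,z,t)\in\R^p\times\{0,1\}^n\times\R:\ t\ge w^\top Qw,\\
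r_i(w)(1-z_i)\le0,\ \ r_i(w)z_i\ge0\ \ \forall i\in[n]\big\}.
\end{multline*}
The main theorem of Cepeda, G\'omez and Han \cite{CGH} describes $\clconv(W_Q)$ for $n=1$ and $Q\succ0$. Here we describe this hull for all $n$, determine how large a description must be, and show how well smaller formulations approximate it.

\subsection*{Convexification with indicators}
The closest work after \cite{CGH} is that of Choi, Cepeda, G\'omez and Han \cite{CCGH}. Up to an affine change of variables, they describe $\clconv(W_Q)$ when the $a_i$ are the coordinate vectors and $Q$ has rank one, and they derive stronger semidefinite programs (SDPs) for \eqref{eq:svm}. More is known when a binary variable forces a continuous one to vanish, rather than fixing its sign. In that setting, low-rank quadratics have polynomial-size hulls, obtained by disjunctive programming \cite{HG} or decision diagrams \cite{DD}. For $W_Q$, we know of no earlier lower bound on the size of a formulation in fixed dimension, and of no guarantee on the gap of the relaxations in \cite{CGH,CCGH}.

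\subsection*{Contributions and outline}
We prove four results.
\begin{itemize}
\item Theorem~\ref{thm:hull} describes $\clconv(W_Q)$ for all data and all $Q\succeq0$ with $O(n^\kappa)$ cones, where $\kappa\le\min\{d,\,n-d+\rank Q\}$ and $d$ is the rank of the data. The sets in \cite{CGH} and \cite{CCGH} both have $\kappa=1$.
\item Theorem~\ref{thm:lower} shows, without complexity assumptions, that the exponent $d$ cannot be lowered by any formulation with small cones.
\item Theorem~\ref{thm:gap} bounds the gap at every level of a conic hierarchy, independently of $n$ and $p$, through an explicit rounding. The first level is the SDP of \cite{CGH}.
\item Theorem~\ref{thm:tight} shows that the resulting rate of convergence is optimal.
\end{itemize}
The first result adapts disjunctive programming to $W_Q$, and most of the work lies in the other three. We recall the relaxation of \cite{CGH} in \S\ref{sec:single}, study exact formulations in \S\ref{sec:hull}, and analyze the hierarchy in \S\ref{sec:conic}.

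\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $(\alpha)_\pm=\max\{\pm\alpha,0\}$ and $\|w\|_Q^2=w^\top Qw$. The matrix $A$ has rows $a_i^\top$. A quotient $\alpha/0$ with $\alpha\ge0$ is $0$ if $\alpha=0$ and $+\infty$ otherwise. A \emph{formulation} of a convex set is a system of linear equations and linear matrix inequalities (LMIs) whose solution set projects onto it. Linear inequalities count as LMIs of order one, and equations are not counted.

\section{The single-observation relaxation}\label{sec:single}

For $n=1$ and $Q\succ0$, it is shown in \cite{CGH} that the hull is given by $0\le z\le1$ and
\[
t\ge w^\top Qw+\frac1{a^\top Q^{-1}a}\left(\frac{(r(w))_+^2}{z}+\frac{(r(w))_-^2}{1-z}-r(w)^2\right).
\]
Combining these inequalities optimally leads to an SDP, stated there for $Q=I$ and equal weights. It minimizes $\langle Q,W\rangle+\lambda^\top z$ subject to
\begin{equation}\label{eq:cgh}
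\begin{gathered}
a_i^\top Wa_i-2a_i^\top w+1\ge\frac{(r_i(w))_+^2}{z_i}+\frac{(r_i(w))_-^2}{1-z_i}\quad\forall i\in[n],\\
W\succeq ww^\top,\qquad z\in[0,1]^n.
\end{gathered}
\end{equation}
Let $\nu_1$ denote its optimal value.

\subsection*{Relaxation quality}
Two observations suffice to make \eqref{eq:cgh} arbitrarily weak. Take $p=1$, $Q=1$, $a_1=1$, $a_2=-1$ and a common weight $\lambda\ge1$, so that $\nu^*=\lambda+1$. The point $w=0$, $W=\sqrt{2\lambda}-1$, $z_1=z_2=1/\sqrt{2\lambda}$ is feasible. Hence
\begin{equation}\label{eq:example}
\nu_1<\sqrt{8\lambda},\qquad \nu^*>\nu_1^2/8,
\end{equation}
and the relative gap $(\nu^*-\nu_1)/\nu^*$ tends to one as $\lambda\to\infty$. Closing it requires convexifying several observations jointly.

\section{Convexification with many observations}\label{sec:hull}

\subsection{Derivation of the convex hull}
Define
\[
d=\rank A,\qquad \rho=n-\dim(A\ker Q),\qquad \kappa=\min\{d,\rho\},
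\]
and note that $\rho\le n-d+\rank Q$. Let $\Sigma\subseteq\{-1,0,1\}^n$ consist of those sign vectors $(\operatorname{sgn}r_i(w))_{i\in[n]}$, $w\in\R^p$, that have at most $\rho$ nonzero entries. For $\sigma\in\Sigma$, let $C_\sigma$ be the cone of all $(\mu,v)\in\R_+\times\R^p$ with
\[
\mu-a_i^\top v=0\ \text{ if }\sigma_i=0,\qquad \sigma_i(\mu-a_i^\top v)\ge0\ \text{ if }\sigma_i\ne0 .
\]

\begin{theorem}\label{thm:hull}
For all data and all $Q\succeq0$, a point $(w,z,t)$ lies in $\clconv(W_Q)$ if and only if there are $(\mu_\sigma,w_\sigma)\in C_\sigma$, $\sigma\in\Sigma$, such that
\begin{gather*}
\sum_\sigma\mu_\sigma=1,\qquad Qw=\sum_\sigma Qw_\sigma,\qquad t\ge\sum_\sigma\frac{w_\sigma^\top Qw_\sigma}{\mu_\sigma},\\
\sum_{\sigma:\,\sigma_i=1}\mu_\sigma\le z_i\le\sum_{\sigma:\,\sigma_i\ge0}\mu_\sigma\quad\forall i\in[n].
\end{gather*}
Once redundant inequalities are dropped from each $C_\sigma$, this system has $O(n^\kappa)$ rotated second-order cones and $O(n^\kappa+n)$ linear inequalities. The constants depend only on $\kappa$.
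\end{theorem}

No general position is assumed. This matters for SVMs: with an intercept feature, the hyperplanes $r_i(w)=0$ of one class all pass through a common point, where exponentially many $z$ can be feasible. The proof uses disjunctive programming \cite{Balas,CS}, and the use of $\ker Q$ to discard disjuncts follows the low-rank approach of \cite{HG}.

\begin{proof}
Let $S$ be the convex set defined by the system.

\emph{Step 1: $W_Q\subseteq S$.} Given $(w,z,t)\in W_Q$, choose $w'\in w+\ker Q$ such that $(w',z,t)\in W_Q$ and the number of nonzero residuals $r_i(w')$ is minimal. Suppose this number exceeds $\rho$. Then fewer than $\dim(A\ker Q)$ residuals vanish, so some $v\in\ker Q$ has $Av\neq0$ and $a_i^\top v=0$ whenever $r_i(w')=0$. Move $w'$ along $v$ or $-v$ until a nonzero residual first vanishes. This preserves feasibility and contradicts minimality. Thus the sign vector $\sigma$ of $w'$ is in $\Sigma$. Set $(\mu_\sigma,w_\sigma)=(1,w')$ and all other variables to zero.

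\emph{Step 2: $S\subseteq\clconv(W_Q)$.} Given a solution, choose $\theta_i\in[0,1]$ with $z_i=\sum_{\sigma_i=1}\mu_\sigma+\theta_i\sum_{\sigma_i=0}\mu_\sigma$. Let $z^\sigma_i$ be $1$, $\theta_i$ or $0$ according as $\sigma_i$ is $1$, $0$ or $-1$. Both values of $z_i$ are feasible where $r_i$ vanishes, so for $\mu_\sigma>0$ we have
\[
\big(w_\sigma/\mu_\sigma,\ z^\sigma,\ \|w_\sigma/\mu_\sigma\|_Q^2\big)\in\conv(W_Q).
\]
For $\mu_\sigma=0$ we have $Qw_\sigma=0$. Averaging with weights $\mu_\sigma$ gives $(w-v,z,t)\in\conv(W_Q)$ for some $v\in\ker Q$. For every $\tau>0$ the set $W_Q$ contains a point $(\tau v,z^\tau,0)$. Hence $(v,0,0)$ is a recession direction of $\clconv(W_Q)$, and the inclusion follows.

\emph{Step 3: $S$ is closed.} Put $u_\sigma=Q^{1/2}w_\sigma$. The linear constraints project to a polyhedron in the variables $(w,z,\mu,u)$, and the remaining constraint $t\ge\sum\|u_\sigma\|_2^2/\mu_\sigma$ is closed. Since $0\le\mu_\sigma\le1$ and $\|u_\sigma\|_2^2\le t$, the variables $(\mu,u)$ stay bounded along a convergent sequence in $S$, and we may pass to a convergent subsequence.

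\emph{Step 4: size.} We have $|\Sigma|\le\sum_{j\le\rho}2^j\binom nj$, and each $C_\sigma$ has at most $\rho+1$ inequalities. This gives the exponent $\rho$.

For the exponent $d$, work modulo $\ker A$. The sections of the cones $C_\sigma$ at $\mu=1$ are distinct closed faces of an arrangement of at most $n$ hyperplanes in $\R^d$. There are $O(n^{d-j})$ flats of dimension $j$, each cut into $O(n^j)$ faces of dimension $j$, so $|\Sigma|=O(n^d)$. Besides $\mu\ge0$, a face needs one inequality per facet. A $j$-face together with one of its facets is determined by the flat of the face, a hyperplane cutting out the facet, a $(j-1)$-face in their intersection, and a side. These give $O(n^{d-j}\cdot n\cdot n^{j-1})=O(n^d)$ choices.
\end{proof}

In the setting of \cite{CGH} we have $d=\rho=1$. In that of \cite{CCGH} we have $A=I$ and $\rho=\rank Q=1$, and Theorem~\ref{thm:hull} gives a polynomial-size hull for every fixed rank of $Q$.

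\subsection{Optimality of the exponent}
Counting faces of the arrangement gives no lower bound on the size of a formulation. For instance, axis-parallel observations and a diagonal $Q$ can produce $\Theta(n^d)$ faces, although the hull separates by coordinates and has linear size. In the worst case, however, no such saving is possible.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $\epsilon>0$. There is $\delta>0$ such that, for all large $n$, some $n$ observations in $\R^d$ have the following properties for every $Q\succeq0$.
\begin{itemize}
\item[(a)] Every formulation of $\clconv(W_Q)$ whose LMIs have order at most $n^\delta$ contains at least $n^{d-\epsilon}$ of them.
\item[(b)] In every formulation of $\clconv(W_Q)$, the orders of the LMIs sum to at least $n^{d/4-\epsilon}$.
\end{itemize}
\end{theorem}

On these instances Theorem~\ref{thm:hull} uses $O(n^d)$ LMIs of order at most $d+1$, so (a) determines the exponent exactly. A second-order cone of dimension $q$ can be represented by $O(q)$ LMIs of order two, so (a) also bounds the total dimension of any conic quadratic formulation.

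We first prove a lemma about the unique disjointness pattern. That pattern was used in \cite{FMPTW} for linear formulations and in \cite{FP} for LMIs of fixed order, but we need a bound that is nearly linear in the number of points. Our argument combines a comparison of matrix ranges, as in Averkov \cite{Averkov}, with the removal of sunflowers, a device from circuit lower bounds \cite{Razborov}.

Let $E$ be the disjoint union of sets $E_1,\dots,E_m$, each with at least four elements. A \emph{transversal} is a set containing exactly one element of each $E_j$. There are $L=\prod_j|E_j|$ transversals.

\begin{lemma}\label{lem:sunflower}
Let a convex set $P_0$ contain a point $z_T$ for each transversal $T$. Suppose that for every $X\subseteq E$ there is an affine function $g_X$, nonnegative on $P_0$, with $g_X(z_T)=(|T\cap X|-1)^2$ for all $T$. If $P_0$ has a formulation with $s$ LMIs of order at most $b$, then
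\[
s\ge\frac{L}{2^m\,m!\,K^m},\qquad K=\big\lceil2^m(b+3)\ln(L+1)\big\rceil .
\]
\end{lemma}

\begin{proof}
We may assume $s\le L$. For each $T$, fix a solution $\xi_T$ of the formulation that projects to $z_T$, and let $U_h(T)$ be the range of the $h$-th matrix at $\xi_T$. A \emph{candidate} is a family $\{T:U_h(T)\not\subseteq V\}$, where $h\in[s]$ and $V$ is a sum of subspaces $U_h(T')$. At most $b$ summands are needed, so there are at most $s(L+1)^b$ candidates.

A \emph{sunflower} is a collection of $K$ transversals whose pairwise intersections all equal one set, the kernel. Deleting the kernel leaves $K$ nonempty disjoint petals. By the Erd\H{o}s--Rado lemma \cite{ER}, any family of more than $m!(K-1)^m$ transversals contains a sunflower. From each candidate, remove sunflowers one at a time until at most $m!K^m$ members remain. In total, at most $(L+1)^{b+2}$ sunflowers are removed.

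Choose $X\subseteq E$ uniformly at random. The petals of a sunflower meet $X$ in exactly one element independently, each with probability at least $2^{-m}$. Thus, except with probability at most
\[
(L+1)^{b+2}(1-2^{-m})^K\le(L+1)^{-1}<4^{-m},
\]
every removed sunflower has such a petal. Moreover, $X$ is empty with probability at most $16^{-m}$, and it contains at most half of every $E_j$ with probability at least $2^{-m}>4^{-m}+16^{-m}$. We can therefore fix a nonempty $X$ that contains at most half of every $E_j$ and meets some petal of every removed sunflower exactly once. At least $L/2^m$ transversals are disjoint from $X$, and $\mathcal T=\{T:|T\cap X|=1\}$ is nonempty.

Let $V_h=\sum_{T\in\mathcal T}U_h(T)$. The candidate $\mathcal A_h=\{T:U_h(T)\not\subseteq V_h\}$ has no member in $\mathcal T$. If a sunflower removed from $\mathcal A_h$ had a member disjoint from $X$, then its kernel would be disjoint from $X$, and one of its members would lie in $\mathcal T$. Consequently at most $m!K^m$ members of $\mathcal A_h$ are disjoint from $X$.

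It remains to show that every $T$ disjoint from $X$ lies in some $\mathcal A_h$. Suppose that $T$ does not, and let $\bar\xi$ be the average of $\xi_{T'}$ over $T'\in\mathcal T$. For every $h$, the $h$-th matrix at $\bar\xi$ has range $V_h\supseteq U_h(T)$. Hence $\bar\xi+\tau(\bar\xi-\xi_T)$ is feasible for small $\tau>0$. At its projection $g_X$ equals $-\tau$, a contradiction.
\end{proof}

To apply the lemma in dimension $d$, we store many elements of a transversal in each coordinate of $w$ by the Chinese remainder theorem. Any two of them can then be read from a linear form with small coefficients.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $B\ge3$ with $d/(B+1)\le\epsilon/3$, and let $m=dB$. For large $M$, choose distinct primes $q_1,\dots,q_m\in[M,2M]$. Assign $B$ of them to each coordinate, and let $c(j)\in[d]$ be the coordinate of $q_j$. Put $N_c=\prod_{c(j)=c}q_j$ and $E_j=\{j\}\times\Z/q_j\Z$. Then
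\[
v\mapsto T(v)=\{(j,\ v_{c(j)}\bmod q_j):j\in[m]\}
\]
is a bijection from the grid $\prod_c[N_c]$ to the transversals.

\emph{The data.} For a nonzero $\ell\in\R^d$, an integer $u\ge1$ and $0<\eta<1/2$, a \emph{window} is the pair of observations $\ell/(u+\eta)$ and $\ell/(u-\eta)$, both with label $1$. Let $\omega_{\ell,u}(z)$ be the indicator variable of the first minus that of the second. On $W_Q$ this quantity is binary. It equals $1$ if $|\ell^\top w-u|<\eta$ and $0$ if $|\ell^\top w-u|>\eta$. We use the following windows:
\begin{itemize}
\item for each coordinate vector $\ell=e_c$, all $u\in[N_c]$, with $\eta=1/(20M)$;
\item for each $\ell=q_{j'}e_{c(j)}+q_je_{c(j')}$ with $j<j'$ and $c(j)\ne c(j')$, all $u\in[4M(2M)^B]$, with $\eta=1/3$.
\end{itemize}
This makes $O(M^{B+1})$ observations. Given $n$, we can thus take $M=\Theta(n^{1/(B+1)})$ and add arbitrary observations to reach exactly $n$.

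\emph{A face.} The projection of $\clconv(W_Q)$ onto $z$ is the convex hull $P$ of the feasible binary vectors. The inequalities $\sum_u\omega_{e_c,u}(z)\le1$, $c\in[d]$, are valid for $P$. Let $P_0$ be the face on which all of them are tight. Adding these equations to a formulation of $\clconv(W_Q)$ gives one of $P_0$ with the same LMIs.

Let $(w,z,t)\in W_Q$ with $z\in P_0$. Then $\|w-v\|_\infty\le1/(20M)$ for a grid point $v$ determined by $z$. For the forms of the second kind, $|\ell^\top w-\ell^\top v|\le1/5$. It follows, for every window, that $\omega_{\ell,u}(z)=1$ exactly when $\ell^\top v=u$. Hence any function of a single value $\ell^\top v$ agrees on the vertices of $P_0$ with a linear function of $z$. Every grid point occurs, since we may take $w=v$. Let $z_{T(v)}$ be a corresponding vertex.

Any two elements of $T(v)$, say the $j$-th and $j'$-th, are determined by one such value. If $c(j)=c(j')$, use $v_{c(j)}$. Otherwise reduce $q_{j'}v_{c(j)}+q_jv_{c(j')}$ modulo $q_j$ and modulo $q_{j'}$. Now let $\phi$ be a quadratic polynomial and $X\subseteq E$. Then $\phi(|T(v)\cap X|)$ is a sum of terms that each depend on at most two elements of $T(v)$, so it agrees on the vertices of $P_0$ with an affine function of $z$. If $\phi\ge0$ on $\Z$, this function is nonnegative on $P_0$.

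\emph{Part (a).} Take $\phi(u)=(u-1)^2$ and $\delta=\epsilon/(3m)$. Since $M^m\le L\le(2M)^m$, Lemma~\ref{lem:sunflower} gives
\[
s=\Omega\left(\frac{M^m}{(n^\delta\log M)^m}\right)=\Omega\left(\frac{n^{d-2\epsilon/3}}{(\log n)^m}\right),
\]
which exceeds $n^{d-\epsilon}$ for large $n$.

\emph{Part (b).} Let $m'\in\{m-1,m\}$ be odd and take $\phi(u)=(u-m'/2)^2-1/4$. Consider the matrix with entries $\phi(|S\cap R|)$, indexed by $S,R\subseteq[M]$ with $|S|=m'$. Its positive semidefinite rank is $\Omega((M/\log M)^{(m'-1)/4})$, by the theorem of Lee, Raghavendra and Steurer combined with a degree bound of Grigoriev \cite[Theorems 1.8 and 1.12]{LRS}.

Associate with $R$ the set $X=\{(j,u\bmod q_j):j\le m',\,u\in R\}$. Associate with $S=\{u_1<\dots<u_{m'}\}$ a transversal $T$ containing all $(j,u_j\bmod q_j)$. Then $|T\cap X|=|S\cap R|$, so the matrix is a submatrix of a slack matrix of $P_0$. By the factorization theorem \cite[Proposition 1.10]{LRS}, its positive semidefinite rank bounds the total order of a formulation from below. Finally, $(m'-1)/(4(B+1))\ge d/4-\epsilon/4$.
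\end{proof}

\section{Approximation via conic optimization}\label{sec:conic}

By Theorem~\ref{thm:lower}, exact formulations are out of reach for general data of high rank. We therefore convexify $k$ observations at a time and require the pieces to agree, following the lift-and-project constructions of \cite{SA,SM}.

Fix $k\in[n]$. For disjoint $I,J\subseteq[n]$ with $|I|+|J|\le k$, introduce a matrix $Y_{I,J}$, representing the event that $z$ equals one on $I$ and zero on $J$. \emph{Level $k$} is the system
\begin{subequations}\label{eq:level}
\begin{align}
&Y_{I,J}=\begin{pmatrix}\mu_{I,J}&w_{I,J}^\top\\ w_{I,J}&W_{I,J}\end{pmatrix}\succeq0,\qquad Y_{\emptyset,\emptyset}=\begin{pmatrix}1&w^\top\\ w&W\end{pmatrix},\qquad z_i=\mu_{\{i\},\emptyset},\\
&Y_{I,J}=Y_{I\cup\{i\},J}+Y_{I,J\cup\{i\}}\qquad(|I|+|J|<k,\ i\notin I\cup J),\label{eq:split}\\
&a_i^\top w_{I,J}\le\mu_{I,J}\quad(i\in I),\qquad a_i^\top w_{I,J}\ge\mu_{I,J}\quad(i\in J).\label{eq:sign}
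\end{align}
\end{subequations}
It has at most $(2n+1)^k$ matrices, each of order $p+1$. Let $\nu_k$ be the infimum of $\langle Q,W\rangle+\lambda^\top z$ over \eqref{eq:level}.

\begin{proposition}\label{prop:levels}
The projection of level $1$ onto $(w,W,z)$ is \eqref{eq:cgh}. At level $k$, for every $S\subseteq[n]$ with $|S|\le k$ and every $Q\succeq0$, the point $(w,z_S,\langle Q,W\rangle)$ lies in the hull for the observations in $S$. Moreover, $\nu_1\le\dots\le\nu_n=\nu^*$.
\end{proposition}

In particular, level $k$ implies all rank-one inequalities of \cite{CCGH} that involve at most $k$ observations.

\begin{proof}
A point of $W_Q$ gives a solution of \eqref{eq:level}: take $Y_{I,J}=\binom1w\binom1w^\top$ if $z$ agrees with $(I,J)$, and zero otherwise. Thus $\nu_k\le\nu^*$, and the levels are clearly nested. By \eqref{eq:split}, $Y_{\emptyset,\emptyset}$ is the sum of the $Y_{I,J}$ over the partitions $(I,J)$ of $S$. If $\mu_{I,J}=0$, then $w_{I,J}=0$. Otherwise $w_{I,J}/\mu_{I,J}$ has the prescribed signs on $S$, and $W_{I,J}\succeq w_{I,J}w_{I,J}^\top/\mu_{I,J}$. This proves the second claim, and $S=[n]$ gives $\nu_n=\nu^*$.

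For the first claim, fix $i$ and write $a=a_i$, $r=r_i(w)$, $\zeta=z_i$, $Y=Y_{\emptyset,\emptyset}$, $Y^1=Y_{\{i\},\emptyset}$ and $Y^0=Y_{\emptyset,\{i\}}$. Let $c=(1,-a)$ and $e=(1,0)$. At level $1$, the numbers $c^\top Y^1e\ge0$ and $c^\top Y^0e\le0$ sum to $r$. The Cauchy--Schwarz inequality gives $c^\top Y^1c\ge(r)_+^2/\zeta$ and $c^\top Y^0c\ge(r)_-^2/(1-\zeta)$. Their sum is the inequality in \eqref{eq:cgh}.

Conversely, assume \eqref{eq:cgh} and $r\ge0$; the case $r<0$ is symmetric. If $r=0$ or $\zeta=1$, take $Y^1=\zeta Y$ and $Y^0=(1-\zeta)Y$. Otherwise let $H=W-ww^\top$. Then $\zeta>0$ and $a^\top Ha\ge r^2(1-\zeta)/\zeta$. Set
\[
v=\frac{r\,Ha}{a^\top Ha},\qquad w^0=w+v,\qquad w^1=w-\frac{1-\zeta}\zeta v .
\]
We have $r_i(w^0)=0<r_i(w^1)$. With weights $1-\zeta$ and $\zeta$, these two points have mean $w$ and covariance
\[
\frac{1-\zeta}\zeta vv^\top\preceq\frac{Haa^\top H}{a^\top Ha}\preceq H.
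\]
Take their weighted moment matrices as $Y^0$ and $Y^1$, and add the unused part of $H$ to the lower right block of $Y^1$.
\end{proof}

\subsection{A dimension-free bound on the gap}
Assume from now on that $Q\succ0$, and let
\[
\gamma=\min_{i\in[n]}\frac1{a_i^\top Q^{-1}a_i}
\]
be the smallest of the single-observation coefficients from \S\ref{sec:single}. If $Q=I$ and the data lie in the unit ball, then $\gamma\ge1$.

\begin{theorem}\label{thm:gap}
For every $k\in[n]$ and $\lambda\in\R^n_+$,
\[
\nu_k\le\nu^*\le\nu_k+\frac{\pi^2\nu_k^2}{\gamma k}.
\]
More precisely, take any solution of level $k$, with objective value $\nu$ and $V=\langle Q,W-ww^\top\rangle$. It yields a list of at most $2^k(n+1)$ classifiers, constructed without reference to $\lambda$, on which the minimum $\hat\nu$ of $\Phi$ satisfies
\begin{equation}\label{eq:two}
\hat\nu\le\nu+\frac{\pi^2\nu^2}{\gamma k}\quad\text{and}\quad(1-\varepsilon)\hat\nu\le\nu,\qquad\text{where }\varepsilon=\sqrt{\frac{\pi^2V}{\pi^2V+\gamma k}}.
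\end{equation}
\end{theorem}

The proof conditions on one indicator at a time, as in the correlation rounding of \cite{BRS}. At each step, either a rescaling of the current classifier is nearly as good as the relaxation, or conditioning uses up a definite share of the variance $V$. The resulting recursion resembles those for margin coresets \cite{Clarkson,GJ}. Coresets also give approximation algorithms for SVMs with outliers \cite{HRZ}. The point of Theorem~\ref{thm:gap} is that it bounds the relaxations themselves, at every level.

We begin with the rescaling step. Let $\varphi(g)=g^2/(1-g^2)$, which is convex and increasing on $[0,1)$.

\begin{lemma}\label{lem:scale}
Let $\bar w\in\R^p$, $\bar z\in[0,1]^n$ and $s\ge0$ satisfy
\[
\bar z_i\ge\frac{r_i(\bar w)^2}{r_i(\bar w)^2+s^2}\qquad\text{whenever }r_i(\bar w)>0 .
\]
Suppose that $0<\hat\nu\le\Phi(\bar w/(1-\theta))$ for all $\theta\in[0,1)$. Then the number $g=\big(1-(\|\bar w\|_Q^2+\lambda^\top\bar z)/\hat\nu\big)_+$ satisfies $g<1$ and $\varphi(g)\le\pi^2s^2$.
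\end{lemma}

\begin{proof}
For $\theta\in[0,1)$, we have $r_i(\bar w/(1-\theta))>0$ exactly when $r_i(\bar w)>\theta$. Hence, for all $\theta\ge0$,
\[
(1-\theta)_+^2\,\hat\nu\le\|\bar w\|_Q^2+\sum_{i:\,r_i(\bar w)>\theta}\lambda_i .
\]
If $s=0$, then $\theta=0$ gives $g=0$. Otherwise let $\theta$ be random with $\Pr(\theta<r)=r^2/(r^2+s^2)$ for $r\ge0$. The right side has expectation at most $\|\bar w\|_Q^2+\lambda^\top\bar z$, so $g\le h$, where
\[
h=1-\E(1-\theta)_+^2=\int_0^1\frac{2(1-r)s^2}{r^2+s^2}\,dr=\pi s-2s\arctan s-s^2\ln(1+s^{-2}).
\]
It suffices to show that $h^2\le\pi^2s^2/(1+\pi^2s^2)$.

\noindent$\bullet$ \emph{Case 1: $s\le1/3$.} Put $y=\pi s$. Since $\arctan s\ge s/(1+s^2)\ge0.9s$ and $\ln(1+s^{-2})\ge\ln10>2.2$, we have $h\le\pi s-4s^2\le y(1-0.4y)$. For $y\le\pi/3$,
\[
(1-0.4y)^{-2}\ge1+0.8y+0.48y^2\ge1+y^2,
\]
and therefore $h^2\le y^2/(1+y^2)$.

\noindent$\bullet$ \emph{Case 2: $s>1/3$.} The density $12r^2(1-r)$ on $[0,1]$ has second moment $2/5$. By Jensen's inequality,
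\[
1-h=\frac16\int_0^1\frac{12r^2(1-r)}{r^2+s^2}\,dr\ge\beta:=\frac1{6s^2+12/5}.
\]
Since $\beta<1/2$ and $(\pi^2-4)/9>3/5$,
\[
1-h^2\ge\beta(2-\beta)\ge\frac1{4s^2+8/5}\ge\frac1{1+\pi^2s^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
A \emph{node} is a pair $\alpha=(I,J)$ with $\mu_\alpha>0$. Its depth is $|I|+|J|$, and we put $\bar w_\alpha=w_\alpha/\mu_\alpha$. At depth less than $k$, define $\bar z_{\alpha,i}$ to be $1$ on $I$, $0$ on $J$, and $\mu_{I\cup\{i\},J}/\mu_\alpha$ elsewhere.

\emph{The tree.} At such a node, branching on $i\notin I\cup J$ produces as children those of the two pairs on the right of \eqref{eq:split} that have positive $\mu$. With weights $\mu_{\alpha'}/\mu_\alpha$, the vectors $\bar w_{\alpha'}$ of the children have mean $\bar w_\alpha$. Let
\[
\Delta_{\alpha,i}=\sum_{\alpha'}\frac{\mu_{\alpha'}}{\mu_\alpha}\|\bar w_{\alpha'}-\bar w_\alpha\|_Q^2,\qquad\Delta_\alpha=\max_{i\notin I\cup J}\Delta_{\alpha,i}.
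\]
Starting from $(\emptyset,\emptyset)$, build a tree of depth $k$ by always branching on a maximizer.

The list consists of the vectors $\bar w_\alpha/(1-\theta)$, where $\alpha$ is a tree node of depth less than $k$, and $\theta$ is zero or a residual $r_i(\bar w_\alpha)\in(0,1)$. Rounding an arbitrary $\theta\in[0,1)$ down to the nearest listed value keeps the same violated observations and does not increase the norm. Hence $\hat\nu\le\Phi(\bar w_\alpha/(1-\theta))$ for all $\theta\in[0,1)$. We may assume $\hat\nu>\nu$, since otherwise \eqref{eq:two} is immediate.

\emph{One node.} We claim that Lemma~\ref{lem:scale} applies to $(\bar w_\alpha,\bar z_\alpha)$ with $s^2=\Delta_\alpha/\gamma$. Suppose $r=r_i(\bar w_\alpha)>0$ and $\zeta=\bar z_{\alpha,i}<1$. Then $i\notin I$, and $i\notin J$ by \eqref{eq:sign}. The pair $\alpha'=(I,J\cup\{i\})$ is a node with $r_i(\bar w_{\alpha'})\le0$. By Cauchy--Schwarz, $\|\bar w_{\alpha'}-\bar w_\alpha\|_Q^2\ge\gamma r^2$. In particular $\zeta>0$, and
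\[
\Delta_\alpha\ge\Delta_{\alpha,i}=\frac{1-\zeta}\zeta\|\bar w_{\alpha'}-\bar w_\alpha\|_Q^2\ge\frac{1-\zeta}\zeta\gamma r^2 .
\]
This rearranges to $\zeta\ge r^2/(r^2+s^2)$, as claimed. Writing $g_\alpha$ for the number in the lemma, we obtain $\Delta_\alpha\ge\gamma\varphi(g_\alpha)/\pi^2$.

\emph{Summing over depths.} Let $\E_j$ denote the average over the tree nodes of depth $j$ with weights $\mu_\alpha$, and put $U_j=\E_j\|\bar w_\alpha\|_Q^2+\lambda^\top z$. Then
\[
U_0=\nu-V,\qquad U_{j+1}-U_j=\E_j\Delta_\alpha,\qquad U_k\le\nu.
\]
The last inequality holds because $W\succeq\sum W_\alpha\succeq\sum\mu_\alpha\bar w_\alpha\bar w_\alpha^\top$, with sums over the leaves. For $j<k$, equation \eqref{eq:split} gives $\E_j\bar z_\alpha=z$ by induction. Hence $1>\E_jg_\alpha\ge1-U_j/\hat\nu>0$, and Jensen's inequality yields
\begin{equation}\label{eq:recursion}
U_{j+1}-U_j\ge\frac\gamma{\pi^2}\,\varphi(1-U_j/\hat\nu),\qquad0\le j<k .
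\end{equation}

The function $\Psi(u)=u^2/(\hat\nu-u)$ is nonnegative, increasing and convex on $(0,\hat\nu)$, and $\Psi'(u)=1/\varphi(1-u/\hat\nu)$. By \eqref{eq:recursion}, $\Psi(U_{j+1})-\Psi(U_j)\ge\gamma/\pi^2$. Thus $\Psi(\nu)\ge\gamma k/\pi^2$, which is the first inequality in \eqref{eq:two}. Summing \eqref{eq:recursion} directly gives $V\ge\gamma k\,\varphi(1-\nu/\hat\nu)/\pi^2$, which is the second. Finally, use $\nu^*\le\hat\nu$ and let $\nu\downarrow\nu_k$.
\end{proof}

Because $\varepsilon$ and the list do not depend on $\lambda$, the theorem also compares level $k$ with the hull of all $n$ observations.

\begin{corollary}\label{cor:hull}
For every solution of level $k$ there is $(w',z',t')\in\conv(W_Q)$ with $(1-\varepsilon)z'\le z$ and $(1-\varepsilon)t'\le\langle Q,W\rangle$. It can be taken as a convex combination of the listed classifiers.
\end{corollary}

\begin{proof}
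Associate with each listed classifier $\hat w$ the pair formed by the indicator vector of $\{i:r_i(\hat w)>0\}$ and the number $\|\hat w\|_Q^2$. Let $D$ be the convex hull of these pairs plus $\R_+^{n+1}$. By \eqref{eq:two}, the point $(z,\langle Q,W\rangle)/(1-\varepsilon)$ satisfies every inequality $\lambda^\top z'+\lambda_0t'\ge\beta$ valid for $D$ with $\lambda\ge0$ and $\lambda_0>0$. Letting $\lambda_0\downarrow0$ covers the remaining valid inequalities, so the point lies in $D$.
\end{proof}

\begin{remark}
This gives a worst-case guarantee under label noise. Suppose that some $w^\circ$ violates the margin at no more than $m$ observations, for instance because $m$ labels were flipped adversarially. Minimize $\langle Q,W\rangle$ over level $k$ subject to $\sum_iz_i\le m$. Then $V\le\|w^\circ\|_Q^2$, and by Corollary~\ref{cor:hull} some listed classifier has at most $m/(1-\varepsilon)$ margin violations.
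\end{remark}

\subsection{Optimality of the rate}
For $k=1$, example \eqref{eq:example} shows that the quadratic term in Theorem~\ref{thm:gap} is needed. We now show that the joint dependence on $\nu_k$ and $k$ is also correct.

\begin{theorem}\label{thm:tight}
There is an absolute constant $c>0$ with the following property. For every integer $k\ge4$ and every $\Lambda\in[4,k]$, some instance with $Q=I$, equal weights and data in the unit ball has
\[
\nu^*=\Lambda\qquad\text{and}\qquad\nu^*-\nu_k\ge\frac{c\Lambda^2}k\ge\frac{c\,\nu_k^2}{\gamma k}.
\]
\end{theorem}

We use the following theorem of Grigoriev and Schoenebeck \cite{Grigoriev,Schoenebeck}. There is a constant $C$ such that, for every $k$, some system of $N\ge1$ equations $u_ju_{j'}u_{j''}=\beta$, each with three distinct indices and $\beta\in\{-1,1\}$, in $m\in[k,Ck]$ variables, has two properties.
\begin{itemize}
\item Every $u\in\{-1,1\}^m$ violates at least $N/3$ equations.
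\item There is a linear functional $\pE$ on the functions of degree at most $6k+2$ on $\{-1,1\}^m$ such that $\pE1=1$, $\pE f^2\ge0$ whenever $\deg f\le3k+1$, and $\pE[u_ju_{j'}u_{j''}]=\beta$ for every equation.
\end{itemize}

\begin{proof}
Set $\eta=\Lambda/(32m)\le1/32$ and $G=\Lambda-(1-\eta)^2\Lambda\ge\eta\Lambda$. Every observation has weight $\lambda=3G/(4N)$. Write $w=(w_0,v)\in\R\times\R^m$.

Each equation has four satisfying assignments $s$ of its three variables, which we extend by zeros to vectors in $\R^m$. For each of them, include the observation $a=(\Lambda^{-1/2},-s/2)$. Also include at least $\max\{k,\Lambda/\lambda\}$ copies of $a_0=((1-\eta)^{-1}\Lambda^{-1/2},0)$. All these vectors have norm at most one.

\emph{The optimum.} The point $(\sqrt\Lambda,0)$ has no violations, so $\nu^*\le\Lambda$. If $w_0\ge\sqrt\Lambda$, the norm term alone is at least $\Lambda$. If $w_0<(1-\eta)\sqrt\Lambda$, the copies of $a_0$ cost at least $\Lambda$.

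In the remaining range, the observation belonging to $s$ is violated unless $s^\top v<0$. The four assignments of an equation sum to zero, so at least one of its observations is violated. Suppose that only the one for $s^*$ is. For each variable $j$ of the equation, the two assignments that disagree with $s^*$ at $j$ sum to $-2s_j^*e_j$, so $s_j^*v_j>0$. Thus the sign vector of $v$, with zeros read as $1$, satisfies the equation. It follows that at least $N/3$ equations have two or more violated observations, and
\[
\Phi(w)\ge(1-\eta)^2\Lambda+\tfrac43N\lambda=\Lambda .
\]
Hence $\nu^*=\Lambda$.

\emph{The relaxation.} For $u\in\{-1,1\}^m$, let $w(u)=((1-\eta)\sqrt\Lambda,\,2\eta u)$, and let $z_i(u)$ indicate that $r_i(w(u))>0$. The residual of $a_0$ is zero, and that of the observation belonging to $s$ is $\eta(1+s^\top u)$. So an equation contributes one violation if $u$ satisfies it and three otherwise, that is, $2-\beta u_ju_{j'}u_{j''}$ violations.

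Let $\chi_{I,J}=\prod_{i\in I}z_i(u)\prod_{i\in J}(1-z_i(u))$, a binary function of at most $3k$ variables, and define
\[
Y_{I,J}=\pE\left[\chi_{I,J}\binom1{w(u)}\binom1{w(u)}^{\!\top}\right].
\]
Equation \eqref{eq:split} holds by linearity. The matrices are positive semidefinite because $\chi_{I,J}f^2=(\chi_{I,J}f)^2$ for affine $f$. The functions $\chi_{I,J}r_i(w(u))$ for $i\in I$ and $-\chi_{I,J}r_i(w(u))$ for $i\in J$ are nonnegative and depend on at most $3k$ variables. They are therefore squares of functions of degree at most $3k$, which gives \eqref{eq:sign}. Since $\pE\sum_iz_i(u)=N$,
\[
\nu_k\le(1-\eta)^2\Lambda+4\eta^2m+\tfrac34G\le\Lambda-\frac{\eta\Lambda}4+4\eta^2m=\Lambda-\frac{\Lambda^2}{256m}.
\]
Take $c=1/(256C)$. The last inequality of the theorem follows from $\gamma\ge1$ and $\nu_k\le\Lambda$.
\end{proof}

\section{Conclusions}
The single-observation hull of \cite{CGH} extends to arbitrary data sets, and in dimension $d$ the worst-case number of small cones needed to describe it is $n^{d-o(1)}$. If a small relative gap $\epsilon$ is acceptable, the dimension disappears from the exponent: level $O(\lceil\nu^*/(\gamma\epsilon)\rceil)$ of the hierarchy suffices, and this order is necessary in the worst case when $\nu^*/\gamma$ is large.

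We have not shown that the exponent $\rho$ in Theorem~\ref{thm:hull} is optimal among instances with $\rho<d$. For LMIs of unrestricted order, our bounds only place the best exponent between $d/4$ and $d$. We also do not know whether Theorem~\ref{thm:gap} is tight for $1<k\ll\nu_k/\gamma$, and we have not tested the higher levels computationally.

\end{document}
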